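# One Sample per Tiling Suffices: The Search Time of PartiMax

Claude

*Autonomous unpublished manuscript*

## Abstract

PartiMax decides where to apply a person detector by drawing $r$ pixel boxes in proportion to their particle coverage and keeping the best. It works well with small $r$, but its guarantee requires $r$ to grow with the number of particles. We ask how long PartiMax takes to *find* the person. If every particle lies in at most $t$ boxes, we prove that $r\ge t$ gives an expected search time within a factor 4 of optimal. This is the guarantee of full greedy maximization, with no error term, and it holds even when the detector can miss. For a noise-free detector and $r\le t$, the worst-case ratio is $\pi t/(2r)+O(1+\log(t/r))$, and for $r=1$ it is exactly $\pi t/2$. When the tilings are all the grid shifts of one rectangular tiling, four samples give ratio 16, however many tilings there are.

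## 1 INTRODUCTION

A tracking system with a high resolution camera cannot afford to run its detector on every part of an image. Selective detection uses a particle belief to choose which of $n$ pixel boxes to inspect. Greedy maximization makes this choice well, but it compares all $n$ boxes in each iteration.

PartiMax [Satsangi et al., 2017] compares only $r$ boxes. It obtains each one by drawing an uncovered particle and then a random box containing it. In experiments, small values of $r$ perform about as well as greedy maximization. However, the guarantee in the corrected version of that paper assumes $r\ge tm/2-1$, where $t$ is the number of tilings and $m$ is the number of particles.

For the coverage achieved by a fixed number of boxes, some dependence on $m$ is unavoidable. Suppose that $t=1$, one box holds $\sqrt m$ particles, and every other particle is alone in its box. The first box selected covers at most $r+1$ particles in expectation, whereas the best box covers $\sqrt m$.

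In this paper, we ask a different question. If boxes are inspected in the order PartiMax selects them, how many looks does it take to find the person? This *search time* is the probability of a miss, summed over all budgets. Greedy maximization is within a factor 4 of the optimal search time, and improving this constant in general is NP-hard [Feige et al., 2004].

We start by showing that PartiMax attains the same factor 4 as soon as $r\ge t$. One might expect a factor $4+\epsilon$, since an iteration can fail to draw any useful box. However, PartiMax also sometimes selects a box of the optimal schedule, which shortens the remaining search. We prove that this benefit pays for the failures in full. For $r>t\ge2$, the worst case of PartiMax is even strictly better than that of greedy maximization. The factor 4 extends to imperfect detectors and to submodular objectives.

We then show that, for rectangular tile codings, a constant $r$ already gives a constant ratio. Finally, we determine the worst-case ratio for $r\le t$ up to a logarithmic additive term. Its leading term, $\pi t/(2r)$, cannot be improved by any rule for choosing among the $r$ samples. None of our bounds depends on $n$ or $m$.

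## 2 RELATED WORK

With a noise-free detector, minimizing search time is the *min-sum set cover* problem. The factor 4 for greedy maximization is implicit in [Bar-Noy et al., 1998] and is proved directly by Feige et al. [2004]. Streeter and Golovin [2008] extend it to submodular objectives. Its tightness goes back to [Bar-Noy et al., 1999]. For small $t$, linear programming does better, giving $16/9$ when $t=2$ [Bansal et al., 2021]. These methods use the whole instance. We are not aware of an earlier method that attains the factor 4 while comparing a number of candidates per iteration that is independent of $n$, $m$ and any accuracy parameter.

Stochastic greedy maximization [Mirzasoleiman et al., 2015] draws candidates uniformly. Its coverage guarantee loses an $\epsilon$, and its sample size depends on $n$. For search time it has no size-independent guarantee: if one box holds all the particles and the others are empty, it takes $\Omega(n/r)$ looks.

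Covering an uncovered element by a random set that contains it is the idea of Pitt's [1985] vertex cover algorithm. Keeping the best of several proportional samples also appears in clustering [Arthur and Vassilvitskii, 2007; Hsu and Telgarsky, 2016], where extra candidates can worsen the guarantee [Bhattacharya et al., 2020]. Those analyses concern the final solution rather than its order.

The closest result on proportional sampling concerns self-organizing lists. For $r=t=1$, the order produced by PartiMax has the stationary distribution of the move-to-front rule. Its worst-case ratio is $\pi/2$ [Gonnet et al., 1981; Chung et al., 1988]. We use this result and extend it to overlapping boxes and several samples.

Our main potential function builds on the halving argument of Feige et al. [2004]. We write it in the variational form used for conditional value-at-risk [Rockafellar and Uryasev, 2000]. Shrinking a reference solution during a run is also a familiar device, e.g., in [Buchbinder et al., 2014].

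## 3 BACKGROUND

### 3.1 BASIC SETUP

Let $\mathcal X$ be a set of $n$ pixel boxes and $\mathcal B$ a set of $m$ particles. The person is at particle $s$ with probability $b(s)$ and stays there during the search. The set $\mathcal T_s$ of boxes covering $s$ satisfies $1\le|\mathcal T_s|\le t$. A *tiling* is a family of boxes that partitions $\mathcal B$, so any union of $t$ tilings meets this condition.

A look at box $i$ detects a person at $s$ with probability $q_i(s)$, which is positive if $i\in\mathcal T_s$ and zero otherwise. Looks are independent given $s$, they may be repeated, and there are no false alarms. The detector is *noise-free* if every positive $q_i(s)$ equals 1.

For a multiset $\mathcal A$ of looks, define
$$w_{\mathcal A}(s)=b(s)\prod_{i\in\mathcal A}(1-q_i(s)),\qquad u(\mathcal A)=\sum_s w_{\mathcal A}(s).$$
Thus $u(\mathcal A)$ is the probability of a miss. The *gain* of box $i$ is
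$$\Delta(i|\mathcal A)=u(\mathcal A)-u(\mathcal A+i)=\sum_s w_{\mathcal A}(s)q_i(s).$$
For a noise-free detector and uniform $b$, the particle coverage of $\mathcal A$ is $m(1-u(\mathcal A))$. We write $z^+=\max\{z,0\}$.

### 3.2 SEARCH TIME

The expected number of looks that a schedule $\mathbf a=(i_1,i_2,\dots)$ needs to find the person is
$$\operatorname{cost}(\mathbf a)=\sum_{k\ge0}u(i_1+\dots+i_k).$$
Let OPT be the infimum over schedules. Adaptive policies do no better, since every observation before the last is a miss. *Greedy maximization* always takes a box of largest gain.

**Theorem 1** [Feige et al., 2004; Streeter and Golovin, 2008]. *With a noise-free detector, greedy maximization has cost at most $4\,\mathrm{OPT}$. If $t$ is unrestricted, approximating OPT within $4-\epsilon$ is NP-hard for every $\epsilon>0$.*

For a nonnegative vector $x=(x_1,\dots,x_N)$, with the convention $0/0=0$, let
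$$V(x)=\sum_j x_j+2\sum_{j<l}\frac{x_jx_l}{x_j+x_l}.$$

**Theorem 2** [Chung et al., 1988]. *Every probability vector $x$ satisfies $V(x)\le\frac\pi2\sum_j jx_j$.*

### 3.3 PARTIMAX

Starting from $\mathcal A=\emptyset$, PartiMax repeats the following while $u(\mathcal A)>0$.

1. Draw $r$ independent *proposals*. For each, draw a particle $s$ with probability $w_{\mathcal A}(s)/u(\mathcal A)$, and then a uniform box from $\mathcal T_s$.
2. Add to $\mathcal A$ a proposal of largest gain, breaking ties arbitrarily.

With a noise-free detector, step 1 draws from the uncovered particles, as in [Satsangi et al., 2017]. Otherwise it draws from the posterior. We write $\mathrm{PM}$ for the expected cost of the resulting schedule. We write $R(r,t)$ for the supremum of $\mathrm{PM}/\mathrm{OPT}$ over noise-free instances with the given $t$.

Satsangi et al. analyze independent draws, but their pseudocode draws until it has $r$ *distinct* boxes. In this variant we take all boxes of positive proposal probability if there are at most $r$. All our upper bounds except Theorem 4 hold for both variants. The lower bounds are stated for independent draws.

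## 4 BENCHMARK POTENTIAL

In this section, we define a potential that measures how much searching remains. We use potentials in one way throughout. Suppose a nonnegative potential starts at $\Psi_0$, and in every iteration its expected drop, given the past, is at least $\gamma u(\mathcal A)$. Summing over the first $K$ iterations and letting $K\to\infty$ gives
$$\mathrm{PM}\le\Psi_0/\gamma.\tag{1}$$

It is useful to compare PartiMax with searches that look at parts of boxes. A *probe* is a function $c:\mathcal B\to[0,1]$, viewed as a look with detection probabilities $c(s)$. The definitions of $u$, gain and cost extend to probes. Box $i$ *dominates* $c$ if $q_i(s)\ge c(s)$ for all $s$.

A *$\tau$-benchmark* is a sequence $\sigma=(c_1,c_2,\dots)$ of probes, of finite cost, with the following property: whenever $c_j(s)>0$, at least $|\mathcal T_s|/\tau$ boxes in $\mathcal T_s$ dominate $c_j$. Finite sequences are padded with zero probes. Every schedule of finite cost is a $t$-benchmark.

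We update the benchmark during the run. Whenever PartiMax selects a box, we delete the first probe that it dominates, if there is one. For the current $\mathcal A$ and $\sigma$, write $u=u(\mathcal A)$, $\Delta_i=\Delta(i|\mathcal A)$ and $u_j=u(\mathcal A+c_1+\dots+c_j)$. For $0<\eta\le\frac12$, define
$$\Phi_\eta=\min_{T\in\{0,1,2,\dots\}}\Big\{\eta(T+1)u+\sum_{j\ge T}u_j\Big\}.\tag{2}$$
Initially $u=1$, so taking $T=1$ gives
$$\Phi_\eta\le 2\eta+\operatorname{cost}(\sigma)-1\le\operatorname{cost}(\sigma).\tag{3}$$

When $u>0$, fix a minimizer $T$ in (2). Call a box *early* if it dominates one of $c_1,\dots,c_T$.

**Lemma 1.** *We have $T\ge1$ and $u_T\le\eta u$. Selecting box $i$ lowers $\Phi_\eta$ by at least $\eta T\Delta_i$, and by at least $\eta T\Delta_i+\eta u$ if $i$ is early.*

*Proof.* Increasing the argument in (2) from $j$ to $j+1$ changes the value by $\eta u-u_j$. This change is negative at $j=0$ and nonnegative at a minimizer, which proves the first two claims.

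Let $u'_j$ be the new values after selecting $i$. If no probe is deleted, then $u'_j\le u_j$ for all $j$. Suppose $c_l$ is deleted. For $j<l$, the first $j$ probes are unchanged, so $u'_j\le u_j$. For $j\ge l-1$, box $i$ and the first $j$ remaining probes form $c_1,\dots,c_{j+1}$ with $c_l$ replaced by a box dominating it. Hence $u'_j\le u_{j+1}\le u_j$.

In all cases, keeping $T$ in (2) shows that the drop is at least $\eta(T+1)\Delta_i$. If $i$ is early, then $l\le T$ and we can use $T-1$ instead. The new potential is then at most
$$\eta T(u-\Delta_i)+\sum_{j\ge T-1}u_{j+1},$$
which is the old potential minus $\eta T\Delta_i+\eta u$. ∎

The additional drop $\eta u$ does not depend on the gain of the selected box. Next, we bound the chance of proposing a box that earns it.

**Lemma 2.** *For every $g\ge0$, a single proposal is an early box of gain greater than $g$ with probability at least*
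$$\frac{\big((1-\eta)u-Tg\big)^+}{\tau u}.$$

*Proof.* Let $J$ contain the positions $j\le T$ with $\Delta(c_j|\mathcal A)>g$. Let $U$ be the union of the supports of those probes. Since $1-\prod_j(1-z_j)\le\sum_jz_j$ for $z_j\in[0,1]$,
$$u-u_T=\sum_s w_{\mathcal A}(s)\Big(1-\prod_{j\le T}(1-c_j(s))\Big)\le w_{\mathcal A}(U)+\sum_{j\le T,\ j\notin J}\Delta(c_j|\mathcal A).$$
The last sum is at most $Tg$, so Lemma 1 gives $w_{\mathcal A}(U)\ge(1-\eta)u-Tg$.

The particle drawn lies in $U$ with probability $w_{\mathcal A}(U)/u$. Given such a particle, the proposed box dominates some $c_j$ with $j\in J$ with probability at least $1/\tau$. That box is early, and its gain exceeds $g$. ∎

## 5 ANALYSIS

Fix an iteration. Let $p_i$ be the probability that one proposal equals $i$, let $I$ be the selected box, and let $G=\Delta_I$. An early proposal helps only if it beats the other proposals. The next lemma shows that it has a good chance of doing so whenever $G$ is likely to be small.

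**Lemma 3.** *For every box $i$, $\Pr(I=i)\ge rp_i\Pr(G<\Delta_i)$. Consequently, for any numbers $\beta_i\ge0$,*
$$\mathbb E[\beta_I]\ge\mathbb E\Big[r\sum_{i:\,\Delta_i>G}p_i\beta_i\Big].\tag{4}$$

*Proof.* Let $a$ be the probability that one proposal has gain less than $\Delta_i$. Box $i$ is selected if one proposal equals $i$ and all the others have smaller gain. Thus
$$\Pr(I=i)\ge rp_ia^{r-1}\ge rp_ia^r=rp_i\Pr(G<\Delta_i).$$

Now consider the variant with distinct boxes. The claim is trivial if at most $r$ boxes can be proposed. Otherwise, consider the finite words of draws on which sampling stops with $G<\Delta_i$. They form a prefix-free set, have length at least $r$, and do not contain $i$.

Insert $i$ before any one of the first $r$ letters of such a word. This multiplies its probability by $p_i$. If the draws begin with the new word, sampling includes $i$, stops within the word, and selects $i$. These events are disjoint, since the first occurrence of $i$ identifies the insertion point, and deleting it identifies the original word. Summing gives the same inequality.

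Multiplying by $\beta_i$ and summing over $i$ gives (4). ∎

### 5.1 ONE SAMPLE PER TILING

**Lemma 4.** *Let $\lambda=r/\tau$ and $P=\Pr(I\text{ is early})$. Then*
$$uP\ge\lambda\,\mathbb E\big[((1-\eta)u-TG)^+\big],\tag{5}$$
*and the expected drop of $\Phi_\eta$ is at least*
$$\eta\big(T\,\mathbb E[G]+uP\big)\ \ge\ \eta\,\mathbb E\big[TG+\lambda((1-\eta)u-TG)^+\big].\tag{6}$$

*Proof.* Apply (4) with $\beta_i$ the indicator that $i$ is early. For each value $g$ of $G$, Lemma 2 bounds the sum inside the expectation. This gives (5), and Lemma 1 gives (6). ∎

The two terms in (6) offset each other, which yields our main result.

**Theorem 3.** *For every $\tau$-benchmark $\sigma$,*
$$\mathrm{PM}\le4\max\{1,\tau/r\}\operatorname{cost}(\sigma).$$
*In particular, if $r\ge t$, then $\mathrm{PM}\le4\,\mathrm{OPT}$.*

*Proof.* Take $\eta=\frac12$. For every $z\ge0$,
$$z+\lambda(u/2-z)^+\ge\min\{1,\lambda\}\,u/2.$$
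By (6), the expected drop of $\Phi_{1/2}$ is at least $\min\{1,\lambda\}\,u/4$. Now apply (1) and (3). For the second claim, take $\tau=t$ and the infimum over schedules. ∎

Thus $t$ gain evaluations per iteration give the guarantee for which greedy maximization uses $n$. The required $r$ does not depend on the detection probabilities. One more sample makes the inequality strict.

**Theorem 4.** *For independent draws and $r>t$,*
$$\mathrm{PM}\le\frac{4\,\mathrm{OPT}}{1+2(1-t/r)(2t)^{-r}}.$$

*Proof.* Take $\tau=t$ and $\eta=\frac12$. By Lemma 2 with $g=0$, each proposal is early with probability at least $1/(2t)$. Hence $P\ge(2t)^{-r}$. Write $uP=uP/\lambda+(1-1/\lambda)uP$ and apply (5) to the first part. The left side of (6) is then at least $\frac u4\big(1+2(1-1/\lambda)P\big)$. Apply (1) and (3). ∎

The margin is tiny. Nevertheless, it separates PartiMax from greedy maximization, whose worst-case ratio is exactly 4 for every $t\ge2$ (Theorem 9).

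### 5.2 TILE CODINGS AND SUBMODULAR OBJECTIVES

In a *full rectangular tile coding*, the plane is divided into grid cells, and the boxes are all rectangles of $t_1\times t_2$ cells, clipped to the image. Each particle then lies in $t=t_1t_2$ boxes. Here we can remove the dependence on $t$.

**Theorem 5.** *Consider a full rectangular tile coding in which $q_i(s)$ is the same for all $i\in\mathcal T_s$. Then $\mathrm{PM}\le16\max\{1,4/r\}\,\mathrm{OPT}$.*

*Proof.* Take a schedule $\mathbf a$ of finite cost. Split each of its boxes into four possibly empty rectangles of at most $\lceil t_1/2\rceil\times\lceil t_2/2\rceil$ cells. Replace the look at that box by four probes, obtained by restricting its detection probabilities to these rectangles. Call the resulting sequence $\sigma$.

The first $4k$ probes have the same miss probability as the first $k$ boxes, so $\operatorname{cost}(\sigma)\le4\operatorname{cost}(\mathbf a)$. Each nonempty small rectangle is contained in at least
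$$(\lfloor t_1/2\rfloor+1)(\lfloor t_2/2\rfloor+1)\ge t/4$$
boxes, all of which dominate its probe. Thus $\sigma$ is a 4-benchmark, and Theorem 3 applies. ∎

For illustration, Satsangi et al. use 250 particles and $180\times180$ boxes with offsets $60\times30$. If all such shifts are present, then $t=18$, and their coverage bound requires $r\ge2249$. For search time, $r=18$ gives ratio 4 and $r=4$ gives ratio 16.

The factor 4 also holds beyond coverage. Let $f$ be monotone and submodular on subsets of $\mathcal X$, with $f(\emptyset)=0$ and $f(\mathcal X)=1$. Define gains and costs from $u(\mathcal A)=1-f(\mathcal A)$.

**Theorem 6.** *Suppose that each proposal equals $i$ with probability $p_i\ge\Delta(i|\mathcal A)/(t\,u(\mathcal A))$. Then repeatedly selecting the best of $r\ge t$ proposals has expected cost at most $4\,\mathrm{OPT}$.*

*Proof.* Use an optimal ordering, padded with null items, as the benchmark. Let each item dominate only itself. Lemmas 1 and 3 hold unchanged. Let $J$ be the set of items among the first $T$ whose gain exceeds $g$. Submodularity gives
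$$(1-\eta)u\le u-u_T\le\sum_{i\in J}\Delta_i+Tg.$$
Hence $\sum_{i\in J}p_i$ satisfies the bound of Lemma 2 with $\tau=t$. The proofs of Lemma 4 and Theorem 3 now apply. ∎

Such proposals are available when $f=\sum_s f_s$ and each monotone submodular $f_s$ depends on at most $t$ items. Draw $s$ in proportion to $f_s(\mathcal X)-f_s(\mathcal A)$, and then draw one of its items uniformly.

### 5.3 FEWER SAMPLES THAN TILINGS

For $r<t$, Theorem 3 gives the ratio $4t/r$. We now obtain the sharp leading constant for a noise-free detector.

Fix an optimal schedule $o_1,\dots,o_N$ with no redundant look. Let the *part* $C_j$ consist of the particles first covered by $o_j$, and put $x_j=w_{\mathcal A}(C_j)$. Then $\sum_jx_j=u$, and initially $\sum_jjx_j=\mathrm{OPT}$. Moreover,
$$\Delta_{o_j}\ge x_j,\qquad p_{o_j}\ge\frac{x_j}{tu}.\tag{7}$$
The function $V$ is nondecreasing in each coordinate, so $V(x)$ never increases during a run. Setting $x_j$ to zero lowers it by
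$$\kappa_j=2\sum_{l=1}^N\frac{x_jx_l}{x_j+x_l}.$$
Selecting $o_j$ therefore lowers it by at least $\kappa_j$.

**Lemma 5.** *We have $\sum_jx_j\kappa_j=u^2$. For every $g\ge0$,*
$$\sum_{j:\,x_j>g}x_j\kappa_j\ge u^2-\Big(\sum_j\min\{x_j,g\}\Big)^2.$$

*Proof.* Pairing the terms $(j,l)$ and $(l,j)$ shows that, for every index set $J$,
$$2\sum_{j,l\in J}\frac{x_j^2x_l}{x_j+x_l}=\Big(\sum_{j\in J}x_j\Big)^2.$$
Taking all indices proves the identity.

Now take $J=\{j:x_j\le g\}$. Let $a=\sum_{j\in J}x_j$, and let $d$ be the number of indices outside $J$. For $j\in J$ we have $x_jx_l/(x_j+x_l)\le g$. Hence $\sum_{j\in J}x_j\kappa_j\le a^2+2agd\le(a+gd)^2$. Since $a+gd=\sum_j\min\{x_j,g\}$, subtracting from $u^2$ finishes the proof. ∎

**Theorem 7.** *We have $R(1,t)\le\pi t/2$. For all $r\le t$,*
$$R(r,t)\le\frac{\pi t}{2r}+2\ln\frac tr+4.$$

*Proof.* For $r=1$, (7) and Lemma 5 show that the expected drop of $V$ is at least $\sum_jx_j\kappa_j/(tu)=u/t$. Theorem 2 and (1) give the first claim.

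For larger $r$, a proposal $o_j$ can lose to a box that barely lowers $V$. We pay for this with the potentials $\Phi_\eta$. As their common benchmark, use the indicator functions of $C_1,\dots,C_N$. This is a $t$-benchmark of cost OPT. With $\lambda=r/t\le1$, define
$$\Psi=\frac{V(x)}\lambda+4\Phi_{1/2}+2\int_{\lambda/2}^{1/2}\Phi_\eta\,\frac{d\eta}\eta .$$
By Theorem 2 and (3), initially
$$\Psi\le\Big(\frac\pi{2\lambda}+4+2\ln\frac1\lambda\Big)\mathrm{OPT}.$$
By (1), it suffices to show that the expected drop of $\Psi$ is at least $u$.

Define the random variable $y=\frac1u\sum_j\min\{x_j,G\}\in[0,1]$. Apply (4) with $\beta_{o_j}=\kappa_j$ and all other $\beta_i=0$. By (7) and Lemma 5, the expected drop of $V/\lambda$ is at least
$$\mathbb E\Big[\frac1u\sum_{j:\,x_j>G}x_j\kappa_j\Big]\ge u\,\mathbb E[1-y^2].$$

Next, fix $\eta$ and its minimizer $T$. Parts deleted from the benchmark have $x_j=0$. The first $T$ remaining parts contribute at most $TG$ to $uy$, and the others contribute at most $u_T\le\eta u$. Hence $TG\ge u(y-\eta)^+$.

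By (6), the expected drop of $\Phi_\eta$ is therefore at least $\eta u\,\mathbb E[(y-\eta)^+]$. Integrating, the expected drop of the last term of $\Psi$ is at least
$$u\,\mathbb E\Big[\big((y-\lambda/2)^+\big)^2-\big((y-1/2)^+\big)^2\Big].$$
Again by (6), the expected drop of $4\Phi_{1/2}$ is at least
$$\mathbb E\big[\lambda u+2(1-\lambda)TG\big]\ge u\,\mathbb E\big[\lambda+(1-\lambda)(2y-1)^+\big].$$
The three bounds sum to $u\,\mathbb E[1+h(y)]$, where
$$h(y)=\big((y-\lambda/2)^+\big)^2-y^2-\big((y-1/2)^+\big)^2+\lambda+(1-\lambda)(2y-1)^+.$$

For $0\le y\le\frac12$, the inequality $((y-\lambda/2)^+)^2\ge y^2-\lambda y$ gives $h(y)\ge\lambda(1-y)\ge0$. On $[\frac12,1]$, $h$ is a concave quadratic, with
$$h(1/2)=\lambda/2+\lambda^2/4\ge0,\qquad h(1)=(1-\lambda)(3-\lambda)/4\ge0.$$
Thus $h\ge0$ on $[0,1]$. ∎

## 6 WORST-CASE INSTANCES

We now show that the constants $\pi/2$ and 4 are sharp. Both constructions use a noise-free detector, equally weighted particles and $t$ tilings. The tilings are general partitions rather than shifts of a rectangle.

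The first construction uses the inverse-square weights of [Gonnet et al., 1981]. It applies to any way of choosing among the proposals.

**Theorem 8.** *Every rule that selects one of the $r$ independent proposals in each iteration has worst-case ratio at least $\pi t/(2r)$, even if it knows the whole instance. In particular, $R(r,t)\ge\pi t/(2r)$ and $R(1,t)=\pi t/2$.*

*Proof.* Fix $N$, and let $x^0$ be the probability vector with $x^0_j\propto j^{-2}$ for $j\le N$. Take a large $m$ for which every $mx_j^0$ is an integer. The first tiling has $N$ boxes, of sizes $mx_j^0$. The other $t-1$ tilings consist of singletons. Then $\mathrm{OPT}\le\sum_jjx_j^0$.

Let $x$ record the uncovered weights of the boxes of the first tiling. Its $j$th box is proposed with probability $x_j/(tu)$, and selecting it lowers $V$ by exactly $\kappa_j$. Selecting a singleton lowers $V$ by at most $2N/m$, because $V$ is $2N$-Lipschitz in each coordinate.

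The drop caused by the selected box is thus at most $2N/m$ plus the sum of $\kappa_j$ over all proposals from the first tiling. By Lemma 5, its expectation is at most $ru/t+2N/m$.

Let $M$ be the expected cost of the rule. After $K$ iterations, the expected value of $u$ is at most $M/K$, and $V(x)\le Nu$ always holds. Summing the drops gives
$$V(x^0)\le\frac rtM+\frac{2NK}m+\frac{NM}K.$$
Take $K=\lceil\sqrt m\rceil$ and let $m\to\infty$. The worst-case ratio is then at least $t/r$ times
$$\frac{V(x^0)}{\sum_jjx_j^0}\ge\frac{\sum_{j,l\le N}(j^2+l^2)^{-1}}{\sum_{j\le N}j^{-1}}=\frac{\frac\pi2\ln N+O(1)}{\ln N+O(1)}.$$
Let $N\to\infty$. The equality for $r=1$ follows from Theorem 7. ∎

The second construction is a staircase, in the spirit of the known bad examples for greedy maximization [Bar-Noy et al., 1999; Feige et al., 2004].

**Theorem 9.** *For every $t\ge2$, greedy maximization has worst-case ratio 4 on noise-free instances. Moreover, $R(r,t)\to4$ as $r\to\infty$, uniformly over $2\le t\le r$.*

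*Proof.* The upper bounds are Theorems 1 and 3. For the lower bounds, fix $H$ and let $L$ be large. For $1\le y\le H$, set
$$n_y=(y+1)\Big\lfloor\frac{L}{(y+1)\sqrt y}\Big\rfloor.$$
Place particles at the points $(j,y)$ with $1\le j\le n_y$. The first tiling consists of the columns. A second tiling splits row $y$ into boxes of $y+1$ particles, and we use $t-1$ copies of it.

Inspecting the columns from left to right gives, as $L\to\infty$,
$$m\,\mathrm{OPT}\le\sum_y\frac{n_y(n_y+1)}2=(1+o(1))\frac{L^2}2\sum_{y\le H}\frac1y.$$

Greedy maximization instead clears the rows from the top. Indeed, if $y$ is the highest unfinished row, an unused box of that row covers $y+1$ new particles, whereas columns and boxes of lower rows cover at most $y$. Clearing row $y$ takes $n_y/(y+1)$ looks, during which all lower rows remain uncovered. So $m$ times the greedy cost is at least
$$\sum_y\frac{n_y}{y+1}\sum_{z<y}n_z=(1+o(1))L^2\sum_{y\le H}\frac1{(y+1)\sqrt y}\sum_{z<y}\frac1{\sqrt z}.$$
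The double sum on the right is $2\ln H+O(1)$. Taking $L$ and then $H$ to infinity gives ratio 4.

Finally, fix $H$ and $L$, and hence $m$. At each state of a greedy run, a proposal has maximum gain with probability at least $\frac1m\cdot\frac{t-1}t\ge\frac1{2m}$. There are at most $m$ iterations. PartiMax therefore follows a greedy run with probability at least $1-m(1-\frac1{2m})^r$, which tends to 1 uniformly in $t\ge2$. ∎

More samples can thus worsen the guarantee. With two tilings, a single sample has worst-case ratio exactly $\pi$, while the ratio tends to 4 as $r$ grows.

## 7 CONCLUSIONS & FUTURE WORK

PartiMax has a guarantee independent of the number of boxes and particles when it is judged by the time needed to find the person. One sample per tiling gives the factor 4 of greedy maximization. With fewer samples and a noise-free detector,
$$\frac{\pi t}{2r}\le R(r,t)\le\frac{\pi t}{2r}+2\ln\frac tr+4.$$
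The number of samples needed for the factor 4 therefore lies between $\pi t/8$ and $t$.

We have not determined the exact threshold within this interval, the need for the logarithmic term, or the best constant for rectangular tile codings. Our results also concern a single search. Extending them to false alarms and to a person who moves between looks remains open.
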